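# A short proof of the chi-squared approximation for the debiased fused group Lasso with bounded covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Lee and Park test the significance and the homogeneity of a covariate effect across $G$ subpopulations by debiasing a fused group Lasso estimator in high-dimensional logistic regression. Their main result is that both test statistics are approximately chi-squared, even when $G$ diverges. We give a short, self-contained proof for the same estimator, tuning rules and statistics. We assume bounded covariates, coefficient vectors bounded in $\ell_1$, a restricted eigenvalue condition, a feasibility condition for the debiasing program, and an explicit growth condition on the sparsity, the signal strength and $G$. Hoeffding's inequality and the classical central limit theorem are the only substantial probabilistic tools. We need no irrepresentable condition, no recovery of the fusion pattern and no sparsity of the inverse information matrix. An example shows that the dependence of our growth condition on $G$ cannot be improved in general. The original regularity conditions appear in a supplement that we could not consult, so we do not claim that they imply ours.

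---

Binary outcomes are often recorded in several related subpopulations, as when drug sensitivity is measured in cell lines from different cancers. One then asks whether a covariate matters in any subpopulation, and whether its effect is the same in all of them. Kim, Lee and Park [1] address both questions with Wald statistics built from an adaptive fused group Lasso. Their Theorems 4 and 5 approximate the laws of these statistics by $\chi^2(G)$ and $\chi^2(G-1)$.

Debiasing goes back to Zhang and Zhang [2], van de Geer et al. [3] and Javanmard and Montanari [4], whose quadratic program is the one used in [1]. Xia et al. [5] explain why sparsity of the inverse information matrix is a doubtful assumption in generalized linear models. In linear models, Mitra and Zhang [6] obtain chi-squared inference for groups of coefficients, and Lim et al. [7] treat a fixed or diverging number of restrictions. Apart from [1], the closest work is that of Liu et al. [8], who combine debiased estimates from several studies into a chi-squared statistic. A particular difficulty in logistic regression is that the debiasing direction depends on the responses through the fitted weights. Liu et al. [8] and Liang and Tan [9] use cross-fitting. The procedure of [1] uses the same data throughout, so the proof has to handle this dependence.

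The development in [1] passes through an error bound for a non-decomposable penalty and then through exact recovery of the support and of the fusion pattern. The latter requires a condition on the correlations between relevant and irrelevant covariates. Our proof rests instead on three observations.

1. With the tuning of [1], the fusion penalty is dominated by the group penalty in the initial fit. A single cone argument handles both fits, and the adaptive weights alone remove the irrelevant covariates.
2. The dual of the debiasing program is a Lasso. Comparing its objective with the value at zero gives the Lindeberg condition. Its optimality conditions show that the debiasing direction is Lipschitz in the fitted coefficients, so a union bound controls the dependence on the responses.
3. A chi-squared variable fluctuates on the scale $\sqrt G$. It therefore suffices to approximate the vector of studentized estimates by independent coordinates, with an $\ell_1$ error of $o(G^{1/4})$. No multivariate Berry–Esseen theorem is needed.

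Several ingredients are known. The cone argument is that of [10, 11], localization by convexity appears in [12], and the use of adaptive weights to remove variables is due to Zou [13]. The Lasso form of the dual is noted in [4]; see also [14].

One limitation should be stated plainly. The hypotheses of [1] are $G^{7/2}=o(\min_g n_g)$ together with five conditions that are stated only in its supplement, which was not available to us. We prove the conclusions of its Theorems 4 and 5 in full, under conditions written out below. These conditions may be more restrictive than the original ones in some respects, notably the bound on the covariates and the permitted growth of the sparsity. For the same reason, our comparison of proofs rests on the main text of [1].

Section "Method and theory" states the conditions and results, and Section "Conclusion" summarizes them. All proofs are in the Supplementary material at the end.

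## Method and theory

For a $p\times G$ matrix $\Delta$, let $\Delta_{(k)}$ be its $k$th row and $\Delta^{(g)}$ its $g$th column. Let $\Delta_S$ be the submatrix with rows in $S$, and put $\|\Delta\|_{2,1}=\sum_k\|\Delta_{(k)}\|_2$. All limits are taken as $n\to\infty$, with $p\to\infty$. The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on the constants in the conditions.

### Setting and problem

Subpopulation $g$ has a design $X^{(g)}\in\mathbb R^{n_g\times p}$ with rows $x_i^{(g)}$. The responses are independent, with

$$y_i^{(g)}\sim\mathrm{Bernoulli}\big(\pi([x_i^{(g)}]^\top\beta^{(g)})\big),\qquad \pi(t)=e^t/(1+e^t).$$

The designs are fixed; random designs are treated by conditioning. Put $\varepsilon^{(g)}=y^{(g)}-Ey^{(g)}$ and $n=\sum_g n_g$, and let $n_{\min}$ and $n_{\max}$ be the extreme group sizes. Write

$$\|X\Delta\|^2=\sum_g\|X^{(g)}\Delta^{(g)}\|_2^2 .$$

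Let $B=[\beta^{(1)},\dots,\beta^{(G)}]$, with rows $\beta_{(k)}$ and entries $\beta_{kg}$. Define

$$S=\{k:\beta_{(k)}\ne0\},\qquad s=|S|\ge1,\qquad \Omega=\{(k,g,g'):g<g',\ \beta_{kg}\ne\beta_{kg'}\}.$$

For a given covariate $j$, the significance hypothesis is $\beta_{(j)}=0$, and the homogeneity hypothesis is $\beta_{j1}=\dots=\beta_{jG}$.

### The penalization method

Let $L_n$ be the negative log-likelihood divided by $n$, and let

$$P_{\lambda,w,v}(\Delta)=\lambda\sum_k w_k\|\Delta_{(k)}\|_2+\lambda G^{-3/2}\sum_k\sum_{g<g'}v_{k,gg'}|\Delta_{kg}-\Delta_{kg'}|.$$

The initial estimator $\tilde B$ minimizes $L_n+P_{\tilde\lambda_1,1,1}$. The final estimator $\hat B$ minimizes $L_n+P_{\lambda_1,w,v}$ with

$$w_k=1/\|\tilde\beta_{(k)}\|_2,\qquad v_{k,gg'}=1/|\tilde\beta_{kg}-\tilde\beta_{kg'}|,$$

where $1/0=\infty$ and $\infty\cdot0=0$. Any minimizers may be chosen. The factor $G^{-3/2}$ is the one prescribed in [1].

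Signal strength enters through two quantities. Let $\theta$ be the minimum of $1$, the norms $\|\beta_{(k)}\|_2$ for $k\in S$, and the gaps $|\beta_{kg}-\beta_{kg'}|$ on $\Omega$. Let

$$\omega^2=\sum_{k\in S}\|\beta_{(k)}\|_2^{-2}+G^{-2}\sum_{\Omega}|\beta_{kg}-\beta_{kg'}|^{-2}\le \frac{2s}{\theta^2}.$$

The rates are

$$\rho=\frac{n\tilde\lambda_1\sqrt s}{n_{\min}},\qquad \tau^2=\frac{n^2\lambda_1^2\omega^2}{n_{\min}}+Gs\log(pn),\qquad \eta=\tau^2\sqrt{\frac{s}{n_{\min}}}.$$

Put $\mu_g=C_1\sqrt{\log p/n_g}$. In the following conditions, $A,\tilde C,\kappa,C_1$ are positive constants.

**Condition 1.** The entries of $X^{(g)}$ are at most $A$ in absolute value, its columns have squared norm at most $2n_g$, and $\|\beta^{(g)}\|_1\le\tilde C$, for every $g$.

**Condition 2.** $\|X\Delta\|^2\ge\kappa n_{\min}\|\Delta\|_F^2$ whenever $\|\Delta_{S^c}\|_{2,1}\le5\sqrt s\,\|\Delta_S\|_F$.

**Condition 3.** For every $g$ there is $a\in\mathbb R^{n_g}$ with $\|a\|_2\le A$ and $\|n_g^{-1/2}[X^{(g)}]^\top a-e_j\|_{\max}\le\mu_g/2$.

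**Condition 4.** $\tilde\lambda_1\ge4\sqrt{G\log(pG)/n}$ and $\lambda_1\ge8\tilde C\sqrt{G\log(pG)/n}$.

**Condition 5.** (a) $\rho\sqrt{sn_{\max}/n_{\min}}=o(\theta)$. (b) $\eta=o(G^{1/4})$.

Condition 4 and the $\ell_1$ bound in Condition 1 are taken from Theorems 1 and 2 of [1]. The column bound allows the standardization used there. Condition 3 says that the unweighted debiasing program is feasible with half the tolerance and a bounded objective. Proposition 2 verifies the design conditions for a class of random designs.

To interpret Condition 5, suppose that $n_{\max}\asymp n_{\min}$ and that both tuning parameters have the order of their lower bounds. Then

$$s^3G^{7/2}\log^2(pn)=o(\theta^4n_{\min})$$

is sufficient. Less is needed when the relevant effects are shared. Suppose also that $s$ and $1/\theta$ are bounded, that $\|\beta_{(k)}\|_2\gtrsim\sqrt G$ on $S$, and that $|\Omega|\lesssim G$. Then $\omega^2\lesssim1/G$, and it suffices that

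$$G^2\log(pG)+G^{3/2}\log^2(pn)=o(n_{\min}).$$

For $p$ polynomial in $n$, this is weaker than $G^{7/2}=o(n_{\min})$.

**Theorem 1.** *Assume Conditions 1, 2, 4 and 5, and put $H=\hat B-B$. With probability tending to one,*

$$H_{S^c}=0,\qquad \|XH\|\lesssim\tau,\qquad \sum_g\|H^{(g)}\|_1^2\lesssim \frac{s\tau^2}{n_{\min}}.$$

### Debiased test

Let $\hat\Sigma^{(g)}=n_g^{-1}\sum_i\pi'([x_i^{(g)}]^\top\hat\beta^{(g)})\,x_i^{(g)}[x_i^{(g)}]^\top$, and let $\hat m_g$ be any solution of

$$\min_m\ m^\top\hat\Sigma^{(g)}m\quad\text{subject to}\quad\|\hat\Sigma^{(g)}m-e_j\|_{\max}\le\mu_g.\tag{1}$$

With $\pi$ acting entrywise, define

$$\hat b_g=\hat\beta_{jg}+n_g^{-1}\hat m_g^\top[X^{(g)}]^\top\{y^{(g)}-\pi(X^{(g)}\hat\beta^{(g)})\},\qquad \hat\sigma_g^2=\hat m_g^\top\hat\Sigma^{(g)}\hat m_g.$$

Let $\hat b=(\hat b_g)_g$ and $\hat V=\operatorname{diag}(\hat\sigma_g^2/n_g)$, and let $D$ be the $(G-1)\times G$ matrix of successive differences. The statistics of [1] are the squared norms of

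$$\mathbf S_j=\hat V^{-1/2}(\hat b-\beta_{(j)}),\qquad \mathbf K_j=(D\hat VD^\top)^{-1/2}D(\hat b-\beta_{(j)}).$$

They may be defined arbitrarily if (1) is infeasible.

**Theorem 2.** *Assume Conditions 1–5. There are nonrandom $u_g\in\mathbb R^{n_g}$ and $\sigma_g>0$ with*

$$\|u_g\|_2\asymp\sigma_g\asymp1,\qquad\|u_g\|_{\max}\lesssim(\log p)^{-1/2},$$

*such that the independent variables $Z_g=u_g^\top\varepsilon^{(g)}/\sigma_g$ have mean zero and variance one. With probability tending to one, all the programs (1) are feasible, and $Z=(Z_g)_g$ satisfies*

$$\|\mathbf S_j-Z\|_1\lesssim\eta,\qquad\max_g|\hat\sigma_g-\sigma_g|\lesssim\eta/\tau.$$

The next theorem is the main result. It gives the conclusions of Theorems 4 and 5 of [1], for bounded or diverging $G$.

**Theorem 3.** *Under Conditions 1–5,*

$$\sup_x\big|P(\|\mathbf S_j\|_2^2\le x)-P(\chi^2(G)\le x)\big|\to0,$$

*and, if $G\ge2$,*

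$$\sup_x\big|P(\|\mathbf K_j\|_2^2\le x)-P(\chi^2(G-1)\le x)\big|\to0.$$

Under the respective null hypothesis, $\beta_{(j)}$ drops out of $\mathbf S_j$ or $\mathbf K_j$. This gives the following corollary, in which $\chi^2_\alpha$ denotes an upper quantile.

**Corollary 1.** *Assume Conditions 1–5 and fix $0<\alpha<1$. The significance test that rejects when $\hat b^\top\hat V^{-1}\hat b>\chi^2_\alpha(G)$ has asymptotic size $\alpha$. For $G\ge2$, so does the homogeneity test that rejects when $\hat b^\top D^\top(D\hat VD^\top)^{-1}D\hat b>\chi^2_\alpha(G-1)$.*

Condition 5(b) cannot in general be relaxed. Let every $n_g$ equal a power of two $N$, and let $p=N/2$. Let each $X^{(g)}$ consist of $p$ nonconstant columns of the Sylvester–Hadamard matrix. Take $j=1$ and $\beta_{(1)}=(1,0,\dots,0)$, with all other rows zero. Take $\tilde C=1$ and equality in Condition 4.

**Proposition 1.** *In this model, suppose that $G\to\infty$ and $G^2\log N=o(N)$. Then Conditions 1–4 and 5(a) hold, and Condition 5(b) is equivalent to $G^{7/2}\log^2N=o(N)$. If instead $N=o(G^{7/2}\log^2N)$, the first supremum in Theorem 3 tends to one.*

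The choice $N\asymp G^{7/2}\log G$ shows that $G^{7/2}=o(n_{\min})$ alone cannot replace Condition 5(b). The supplementary conditions of [1] may well exclude this example.

**Proposition 2.** *Assume Conditions 4 and 5, $\max_g\|\beta^{(g)}\|_1\le\tilde C$ and $\log G\lesssim\log p$. Suppose that the rows of each $X^{(g)}$ are i.i.d., with uniformly bounded entries of second moment one. Suppose that $\Sigma^{(g)}=E[\pi'(x^\top\beta^{(g)})xx^\top]$ has smallest eigenvalue bounded away from zero, and that $x^\top[\Sigma^{(g)}]^{-1}e_j$ has bounded sub-Gaussian norm, both uniformly in $g$. If $C_1$ is large enough, then Conditions 1–3 hold with probability tending to one, and the conclusions of Theorem 3 hold unconditionally.*

## Conclusion

Under Conditions 1–5, both chi-squared approximations follow from one bound: the studentized debiased estimates lie within $\ell_1$ distance $O_p(\eta)$ of a vector of independent standardized sums. The fusion pattern need not be recovered, and the normal approximation itself places no restriction on $G$. The restriction comes from estimation error, and in Proposition 1 it is forced by the shrinkage of a single coefficient. We have not treated unbounded covariates, and we do not claim that the dependence on $s$ is optimal.

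## Supplementary material

We use Hoeffding's inequality [15] in the following form. For a nonrandom vector $a$,

$$P\big(|a^\top\varepsilon^{(g)}|>t\|a\|_2\big)\le2e^{-2t^2}.\tag{2}$$

Since $\tau^2\ge G$, Condition 5(b) implies

$$\eta/\tau=\tau\sqrt{s/n_{\min}}\to0.\tag{3}$$

In particular, $\max_g\mu_g\to0$, and $s\le n$ for large $n$. The proofs of Theorems 1 and 2 use Condition 5(b) only through (3). Throughout, $n$ is sufficiently large.

### S1. Proof of Theorem 1

Apply (2) with $t^2=2\log(pG)$ to each of the $pG$ design columns. With probability at least $1-2(pG)^{-3}$, the rows of the gradient satisfy

$$\max_k\|\nabla_{(k)}L_n(B)\|_2\le\lambda_0:=2\sqrt{\log(pG)/n}.$$

We work on this event. Condition 4 gives $\lambda_0\le\tilde\lambda_1/2$. Since $\|\beta_{(k)}\|_2\le\tilde C\sqrt G$, it also gives $\lambda_0\sqrt s\le\lambda_1\omega/4$.

**Step 1: a cone argument.** Let $P$ be a convex penalty that is finite at $B$. Suppose that $\gamma>0$ satisfies $\gamma\sqrt s\,n/n_{\min}\to0$ and that, for all $\Delta$,

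$$P(B+\Delta)-P(B)-\lambda_0\|\Delta\|_{2,1}\ \ge\ \frac{\gamma}{5\sqrt s}\|\Delta_{S^c}\|_{2,1}-\gamma\|\Delta_S\|_F.\tag{4}$$

We claim that the error $\Delta$ of any minimizer of $L_n+P$ satisfies

$$\|X\Delta\|\lesssim n\gamma/\sqrt{n_{\min}},\qquad\|\Delta\|_F\lesssim n\gamma/n_{\min}.\tag{5}$$

First let $\Delta$ be any point with $\|\Delta\|_{2,1}\le1$ on the segment from $0$ to that error. By convexity, the objective at $B+\Delta$ is at most its value at $B$. Between $B$ and $B+\Delta$, all linear predictors are bounded by $A(\tilde C+1)$. Hence

$$L_n(B+\Delta)-L_n(B)\ge c\|X\Delta\|^2/n-\lambda_0\|\Delta\|_{2,1}.$$

Adding (4) gives

$$\frac cn\|X\Delta\|^2+\frac{\gamma}{5\sqrt s}\|\Delta_{S^c}\|_{2,1}\le\gamma\|\Delta_S\|_F.$$

Thus $\Delta$ lies in the cone of Condition 2, and that condition yields (5). Moreover, $\|\Delta\|_{2,1}\le6\sqrt s\|\Delta\|_F=o(1)$. The segment therefore never reaches norm one, and (5) holds at its endpoint.

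**Step 2: the two fits.** The terms of $P_{\lambda,w,v}$ indexed outside $S$ and $\Omega$ vanish at $B$ and are nonnegative. To the other terms apply the triangle inequality, Cauchy–Schwarz and the inequality $\sum_{g<g'}(z_g-z_{g'})^2\le G\|z\|_2^2$. The left side of (4) is then at least

$$\sum_{k\notin S}(\lambda w_k-\lambda_0)\|\Delta_{(k)}\|_2-\Big(\lambda\|w_S\|_2+\frac\lambda G\|v_\Omega\|_2+\lambda_0\sqrt s\Big)\|\Delta_S\|_F.\tag{6}$$

For unit weights, $\|w_S\|_2=\sqrt s$ and $\|v_\Omega\|_2\le G\sqrt s$. So (4) holds for the initial fit with $\gamma=\frac52\tilde\lambda_1\sqrt s$. Since $\rho\sqrt s\to0$, Step 1 gives $\|\tilde B-B\|_F\lesssim\rho=o(\theta)$.

Consequently, each adaptive weight on $S$ or $\Omega$ is at most twice the weight computed from $B$. This gives $\|w_S\|_2+\|v_\Omega\|_2/G\le3\omega$. Off $S$ we have $w_k\gtrsim1/\rho$, so Condition 5(a) and $\omega\le\sqrt{2s}/\theta$ give

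$$\frac{\min_{k\notin S}w_k}{\omega\sqrt{n_{\max}/n_{\min}}}\to\infty.\tag{7}$$

By (6), the final fit satisfies (4) with $\gamma=4\lambda_1\omega$. By (3), Step 1 applies, and

$$\|XH\|\lesssim n\lambda_1\omega/\sqrt{n_{\min}}\le\tau,\qquad\|H\|_F\lesssim\tau/\sqrt{n_{\min}}.$$

**Step 3: irrelevant rows.** Suppose that $k\notin S$ and $\hat\beta_{(k)}\ne0$. The penalty on row $k$ is positively homogeneous and at least $\lambda_1w_k\|\hat\beta_{(k)}\|_2$. Differentiating the objective along a rescaling of this row gives the first inequality in

$$\lambda_1w_k\le\|\nabla_{(k)}L_n(\hat B)\|_2\le\lambda_0+\frac{\sqrt{n_{\max}}}{n}\|XH\|\lesssim\lambda_1\omega\sqrt{n_{\max}/n_{\min}}.$$

The second inequality uses $\pi'\le1/4$ and the bound on the column norms. This contradicts (7). Hence $H_{S^c}=0$, and $\sum_g\|H^{(g)}\|_1^2\le s\|H\|_F^2\lesssim s\tau^2/n_{\min}$. ∎

### S2. Proof of Theorem 2

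Fix $g$, drop it from the notation, and write $N=n_g$. For $\|h\|_1\le1$, put

$$W(h)=\operatorname{diag}\big(\pi'(x_i^\top(\beta+h))\big),\qquad\Sigma(h)=X^\top W(h)X/N.$$

By Condition 1, $cI\preceq W(h)\preceq I/4$ and $\|W(h)-W(h')\|_{\rm op}\lesssim\|h-h'\|_1$.

**Lemma 1.** *The program (1), with $\Sigma(h)$ in place of $\hat\Sigma$, has a solution. All solutions $m$ give the same vector $u(h)=Xm/\sqrt N$, and*

$$\|u(h)\|_2\asymp1,\qquad\|u(h)\|_{\max}\lesssim(\log p)^{-1/2},\qquad\|u(h)-u(h')\|_2\lesssim\|h-h'\|_1.$$

*Proof.* Write $W=W(h)$, $\Sigma=\Sigma(h)$ and $u=Xm/\sqrt N$. Consider the Lasso objective

$$F(m)=\tfrac12u^\top Wu-m_j+\mu\|m\|_1.$$

Condition 3 gives $m_j\le A\|u\|_2+\frac\mu2\|m\|_1$, so

$$F(m)\ge\tfrac c2\|u\|_2^2-A\|u\|_2+\tfrac\mu2\|m\|_1.$$

Thus $F$ has a minimizer $m$, and $F(m)\le F(0)=0$ gives $\|u\|_2\lesssim1$ and $\mu\|m\|_1\lesssim1$. In particular,

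$$\|u\|_{\max}\le A\|m\|_1/\sqrt N\lesssim(\log p)^{-1/2}.$$

The optimality condition is $e_j-\Sigma m=\mu z$ with $z\in\partial\|m\|_1$. So $m$ is feasible for (1). For every feasible $\bar m$,

$$m^\top\Sigma(\bar m-m)=m^\top(\Sigma\bar m-e_j)+\mu\|m\|_1\ge0.$$

Hence $\bar m^\top\Sigma\bar m\ge m^\top\Sigma m+(\bar m-m)^\top\Sigma(\bar m-m)$. Therefore $m$ solves (1), and every solution has the same $Xm$. Feasibility also gives $1-\mu\le(\Sigma m)_j\lesssim\|u\|_2$, which is the lower bound.

Finally, let primes denote the same objects at $h'$. Subgradients are monotone, so $(m-m')^\top(z-z')\ge0$. By the optimality conditions, this reads $(u-u')^\top(Wu-W'u')\le0$. Hence

$$c\|u-u'\|_2^2\le(u-u')^\top(W'-W)u'\lesssim\|u-u'\|_2\|h-h'\|_1.\qquad∎$$

Take $u_g=u(0)$ and $\sigma_g^2=u(0)^\top W(0)u(0)$. These are nonrandom, and $\sigma_g^2$ is the variance of $u_g^\top\varepsilon$. They satisfy the stated bounds by Lemma 1.

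**The dependence on the responses.** Put $t=2\sqrt{s\log(pn)}$. Consider the vectors $h'$ supported on $S$ with $\|h'\|_1\le1$ and entries in $n^{-2}\mathbb Z$. There are at most $(3n^2)^s$ of them. Apply (2) to $u(0)$ and to each $u(h')-u(0)$, in every group. The total failure probability is at most $4G(3n^2)^s(pn)^{-8s}\to0$.

Now let $h$ be any vector supported on $S$ with $\|h\|_1\le1$. Rounding its entries toward zero gives a grid point $h'$ with $\|h'\|_1\le\|h\|_1$ and $\|h-h'\|_1\le1/n$. Since $\|\varepsilon\|_2\le\sqrt n$, Lemma 1 shows that, with probability tending to one,

$$|u(0)^\top\varepsilon|\lesssim t,\qquad|(u(h)-u(0))^\top\varepsilon|\lesssim t\|h\|_1+n^{-1/2},\tag{8}$$

simultaneously for all such $h$ and all groups.

**The expansion.** By Theorem 1 and (3), we may take $h=H^{(g)}$ in Lemma 1 and in (8). Then $\hat\Sigma=\Sigma(h)$. Taylor expansion about $\hat\beta$ gives

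$$y-\pi(X\hat\beta)=\varepsilon-W(h)Xh+r,\qquad|r_i|\lesssim(x_i^\top h)^2.$$

Thus $\|r\|_2\lesssim\|h\|_1\|Xh\|_2$, and

$$\sqrt N(\hat b_g-\beta_{jg})=u(h)^\top\varepsilon+\sqrt N(e_j-\hat\Sigma\hat m)^\top h+u(h)^\top r.$$

The second term is at most $\sqrt N\mu\|h\|_1\lesssim t\|h\|_1$ in absolute value, and the third is $O(\|h\|_1\|Xh\|_2)$. Since $\hat\sigma_g^2=u(h)^\top W(h)u(h)$, Lemma 1 also gives

$$\hat\sigma_g\asymp1,\qquad|\hat\sigma_g-\sigma_g|\lesssim\|h\|_1\lesssim\eta/\tau.$$

Combining these bounds with (8), we obtain

$$|(\mathbf S_j)_g-Z_g|\lesssim\|H^{(g)}\|_1\big(t+\|X^{(g)}H^{(g)}\|_2\big)+n^{-1/2}.$$

Sum over $g$, using Cauchy–Schwarz, Theorem 1 and $Gt^2\le4\tau^2$:

$$\|\mathbf S_j-Z\|_1\lesssim\tau\sqrt{s/n_{\min}}\cdot\tau+G/\sqrt n\lesssim\eta.\qquad∎$$

### S3. Proof of Theorem 3

Each $Z_g$ has variance one and is a sum of independent centered terms bounded by some $\delta\lesssim(\log p)^{-1/2}\to0$. Expanding the fourth power gives $|EZ_g^4-3|\le3\delta^2$, and (2) gives $EZ_g^6\lesssim1$. In particular, $\|Z\|_{\max}=O_p(G^{1/4})$. Theorem 2 and Condition 5(b) now give

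$$\big|\|\mathbf S_j\|_2^2-\|Z\|_2^2\big|\le2\|Z\|_{\max}\|\mathbf S_j-Z\|_1+\|\mathbf S_j-Z\|_1^2=o_p(\sqrt G).\tag{9}$$

Let $\hat q$ and $q$ be the unit vectors in the directions $(\sqrt{n_g}/\hat\sigma_g)_g$ and $(\sqrt{n_g}/\sigma_g)_g$. The kernel of $D$ is spanned by $\mathbf 1$, so

$$\hat V^{1/2}D^\top(D\hat VD^\top)^{-1}D\hat V^{1/2}=I-\hat q\hat q^\top.$$

Hence $\|\mathbf K_j\|_2^2=\|\mathbf S_j\|_2^2-(\hat q^\top\mathbf S_j)^2$. Theorem 2 gives $\|\hat q-q\|_2\lesssim\eta/\tau\le\eta/\sqrt G$ with probability tending to one. Since $\|Z\|_2=O_p(\sqrt G)$, it follows that $\hat q^\top\mathbf S_j=q^\top Z+O_p(\eta)$. Also $E(q^\top Z)^2=1$. Therefore

$$\|\mathbf K_j\|_2^2=\|Z\|_2^2-(q^\top Z)^2+o_p(\sqrt G).\tag{10}$$

Every subsequence has a further subsequence along which $G$ is constant or tends to infinity. It suffices to treat these two cases.

*If $G$ is constant*, Lindeberg's theorem and independence give $Z\Rightarrow N(0,I_G)$. Passing to a further subsequence, we may assume that $q$ converges. Then (9) and (10) give the limits $\chi^2(G)$ and $\chi^2(G-1)$.

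*If $G\to\infty$*, the variables $Z_g^2$ are independent, with mean one, variance $2+o(1)$ uniformly in $g$, and bounded third moments. Lyapunov's theorem gives $(\|Z\|_2^2-G)/\sqrt{2G}\Rightarrow N(0,1)$. By (9) and (10), the same holds for $\|\mathbf S_j\|_2^2$ and $\|\mathbf K_j\|_2^2$. It also holds for $\chi^2(G)$ and $\chi^2(G-1)$, with the same centering and scaling.

In both cases the limiting distribution functions are continuous, so their convergence is uniform. ∎

### S4. Proof of Proposition 1

The columns are orthogonal with entries $\pm1$, so Conditions 1–3 hold with $A=\kappa=1$. For Condition 3, take $a$ to be the first column divided by $\sqrt N$. We have $s=\theta=1$, $\omega\asymp1$, and

$$\rho\asymp G\sqrt{\log N/N}\to0,\qquad\tau^2\asymp G^2\log N,\qquad\eta\asymp G^2\log N/\sqrt N.$$

This proves the first assertions. It also proves (3), so the conclusions of Theorems 1 and 2 hold.

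Now suppose that $\eta/G^{1/4}\to\infty$. The following statements hold with probability tending to one. Only the first row of $\hat B$ is nonzero. By Section S1, both $\hat\beta_{(1)}$ and $\tilde\beta_{(1)}$ are within $o(1)$ of $(1,0,\dots,0)$ in $\ell_2$. The penalty is therefore differentiable in the entry $(1,1)$ at $\hat B$, with derivative at least $\lambda_1/2$.

Put $h=\hat\beta_{11}-1$ and $\zeta=N^{-1}\sum_ix_{i1}^{(1)}\varepsilon_i^{(1)}=O_p(N^{-1/2})$. Since $\pi(-x)=1-\pi(x)$, stationarity in this entry gives

$$\pi(1)-\pi(1+h)+\zeta\ge G\lambda_1/2.$$

Thus $|h|\gtrsim G\lambda_1$, while $h=o(1)$.

As $\pi'$ is even, $\hat\Sigma^{(1)}=\pi'(1+h)I$ and $\hat m_1=(1-\mu_1)e_1/\pi'(1+h)$. For some $\xi$ between $1$ and $1+h$,

$$\hat b_1-1=\mu_1h+(1-\mu_1)\frac{h^2\pi''(\xi)/2+\zeta}{\pi'(1+h)}.$$

Here $\pi''(1)\ne0$, $\mu_1=o(|h|)$ and $\sqrt Nh^2\gtrsim\eta\to\infty$. It follows that $|(\mathbf S_1)_1|\gtrsim\eta$, and hence $\|\mathbf S_1-Z\|_2\gtrsim\eta$. Therefore

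$$\|\mathbf S_1\|_2^2-\|Z\|_2^2\ge\|\mathbf S_1-Z\|_2^2-2\|Z\|_{\max}\|\mathbf S_1-Z\|_1\ge c\eta^2-O_p(G^{1/4}\eta).$$

Since $\|Z\|_2^2=G+O_p(\sqrt G)$, the ratio $(\|\mathbf S_1\|_2^2-G)/\sqrt G$ tends to infinity in probability. ∎

### S5. Proof of Proposition 2

By Hoeffding's inequality for bounded variables, with probability tending to one, all entries of all the matrices $[X^{(g)}]^\top X^{(g)}/n_g$ are within $d=C\sqrt{\log(pG)/n_{\min}}$ of their means. By (3), $sd\to0$. This gives the column bound in Condition 1.

On the cone of Condition 2, Minkowski's inequality gives

$$\sum_g\|\Delta^{(g)}\|_1^2\le\|\Delta\|_{2,1}^2\le36s\|\Delta\|_F^2.$$

Since $Exx^\top\succeq\Sigma^{(g)}\succeq cI$, we obtain

$$\|X\Delta\|^2/n_{\min}\ge\sum_g\|X^{(g)}\Delta^{(g)}\|_2^2/n_g\ge(c-36sd)\|\Delta\|_F^2.$$

For Condition 3 we follow the feasibility argument of [4] and take $a=n_g^{-1/2}W(0)X^{(g)}[\Sigma^{(g)}]^{-1}e_j$. Each entry of $n_g^{-1/2}[X^{(g)}]^\top a-e_j$ is an average of independent centered variables with bounded sub-Gaussian norm. With probability tending to one, all of these entries are therefore at most $C\sqrt{\log(pG)/n_g}\le\mu_g/2$ in absolute value. Also, $\|a\|_2^2$ is an average of independent variables with bounded sub-exponential norm. Since $\log G=o(n_{\min})$, it is bounded for all $g$ with probability tending to one. Both tail bounds are standard [16, Chapter 2].

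Theorem 3 holds along every sequence of designs satisfying the conditions with fixed constants, and hence uniformly over such designs. Averaging over the design completes the proof. ∎
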